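\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ham}{\hat{\mathcal H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\srg}{\mathrm{srg}}

\title{Quantum Positional Encodings on Strongly Regular Graphs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theoretical result of Thabet et al.\ (2024) on quantum positional encodings. Among strongly regular graphs with the same parameters, relative random walk probabilities distinguish no pair, and neither do the one- and two-body observables of a single Ising layer, whereas other quantum encodings distinguish some pairs. The original treatment uses a long calculation for the second claim and simulations for the third. We replace the calculation by a cancellation of commuting gates, and the simulations by Euler's parity argument for Latin squares. The proof is self-contained and gives infinitely many separated pairs. We also prove that two-particle quantum walks and two Ising layers separate the same pairs.
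\end{abstract}

\section{Introduction}

Machine learning on graphs relies on features that reflect the structure of a graph without depending on the names of its nodes. Graph transformers receive much of this information through positional encodings. Common choices are Laplacian eigenvectors and relative random walk probabilities (RRWP) \citep{ma}. The expressiveness of an encoding is measured by the graphs it tells apart, and strongly regular graphs (SRGs) are a standard hard case.

\citet{thabet} introduced encodings measured on a quantum system whose interactions follow the edges of the graph. Their main theoretical claim is that some of these encodings are more expressive than RRWP on SRGs. We take their main theorem to be this claim together with their two propositions on SRGs: RRWP fails (their Proposition~4.6), and a single Ising layer also fails (their Proposition~4.7, whose proof takes up most of their appendix). Our goal is to prove all three statements with almost no calculation.

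Sec.~\ref{sec:related} reviews earlier proofs and the ideas we borrow. Sec.~\ref{sec:methods} defines the encodings and the tests applied to them, and Sec.~\ref{sec:theory} states the results. The whole proof of the main theorem is in Appendix~\ref{app:main}. Appendix~\ref{app:dyn} proves an extension.

\section{Related works and contributions}
\label{sec:related}

\subsection{Classical encodings on SRGs}

The powers of the adjacency matrix of an SRG lie in a three-dimensional algebra \citep{bose}. This explains why one-particle walks fail on SRGs \citep{shiau,gamble}. \citet{thabet} apply the same fact to RRWP. For eigen-decompositions they invoke a theorem of \citet{rattan} on the spectral invariant of \citet{furer}.

\subsection{Quantum features on SRGs}

\textbf{One Ising layer.}
\citet{thabet} sum over pairs of spin configurations to obtain closed formulas for the correlations, and then substitute the SRG parameters. Related formulas are known for the depth-one quantum approximate optimization algorithm (QAOA) \citep{wang,ozaeta}, and \citet{tate} evaluate the QAOA energy of SRGs by such a substitution. We use instead the light-cone argument of \citet{farhi}, by which a local expectation depends only on the isomorphism type of a subgraph around the observable.

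\textbf{Separations.}
SRGs have been separated numerically by interacting two-particle walks \citep{gamble}, by quantum annealing \citep{hen} and by QAOA energies \citep{szegedy}. \citet{thabet} simulate two-particle walks and two Ising layers on SRGs with 25 and 26 nodes, and \citet{beasley} test depth-two correlation matrices on cospectral regular graphs.

The closest analytic argument is that of \citet{kasture}. They observe that three-step transitions between pairs of nodes involve the common neighbors of three nodes, whose number is not fixed by the parameters, and they apply this to the two SRGs of degree six on 16 nodes. \citet{djellabi} obtain separation results for Haar-random automorphism-invariant initial states. For the all-zero initial state, their evidence on SRGs is numerical.

\subsection{Contributions}

We simplify each part of the theorem.
\begin{itemize}
\item For RRWP we keep the known algebraic argument, and polynomial interpolation replaces the external theorem on spectral invariants.
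\item For one Ising layer we never evaluate an expectation. The light-cone argument covers all one- and two-qubit observables and all uniform pulses at once.
\item For the separation we use the ground-state encoding of \citet{thabet}. The sum of its entries reveals the independence number, so there are no walks to count and no dynamics to analyze.
\end{itemize}
The examples are classical: Latin square graphs, with the argument of \citet{euler} that a cyclic square of even order has no transversal \citep[see][Chapter~10]{godsil}. Our contribution is to show that these standard tools suffice for the whole theorem. We also give a combinatorial criterion under which the two simulated dynamics provably succeed.

\section{Methods}
\label{sec:methods}

Let $G=(V,E)$ be a simple graph with $N$ nodes, adjacency matrix $A$ and degree matrix $D$. We write $\Gamma(u)$ for the set of neighbors of $u$ and $J$ for the all-ones matrix.

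\subsection{Positional encodings and tests}

An \emph{encoding} assigns a number or a vector $M_{uv}$ to each ordered pair of nodes. The RRWP encoding lists the entries $((D^{-1}A)^r)_{uv}$ for $r=0,1,\dots$, up to any chosen length. As in \citet{thabet}, encodings are compared by three tests.

\textbf{Sorted entries.} We compare the multisets of all the $M_{uv}$.

\textbf{GD-WL.} The generalized distance Weisfeiler--Lehman test \citep{zhang} starts from a constant coloring $\chi$. Each round replaces $\chi(u)$ by the pair consisting of $\chi(u)$ and the multiset $\{\!\{(M_{uv},\chi(v)):v\in V\}\!\}$. We compare the multisets of colors. If the sorted entries differ, these multisets differ after one round.

\textbf{Eigen-decomposition.} For a real symmetric $M$, we compare the eigenvalues with their multiplicities. We also append the entries of the eigenprojectors, indexed by eigenvalue, to the encoding used in the other two tests. This basis-independent meaning is the one used in Appendix~B of \citet{thabet}.

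\subsection{Positional encodings with quantum features}

Each node $v$ carries a qubit, with Pauli operators $X_v,Y_v,Z_v$ and occupation $\hat n_v=(1-Z_v)/2$. For $T\subseteq V$, let $\ket T$ be the basis state whose occupied nodes are those of $T$. The local, uniform-field Ising Hamiltonian is
\[
\Ham=\gamma\sum_{xy\in E}\hat n_x\hat n_y+h\sum_{x\in V}\hat n_x,\qquad \gamma,h\in\mathbb R.
\]
On regular graphs this includes $\sum_{xy\in E}Z_xZ_y$, up to an additive constant.

\textbf{One Ising layer.}
For any one-qubit state $\ket\phi$, one-qubit unitary $W$ and time $t$, the state is
\begin{equation}\label{eq:one}
W^{\otimes N}e^{-it\Ham}\ket\phi^{\otimes N}.
\end{equation}
In Proposition~4.7 of \citet{thabet}, $\gamma=h=1$, and $\ket\phi$ and $W$ are given by rotations about $Y$.

\textbf{Ground state.}
Following their Appendix~A.2, the ground state of the graph is the equal superposition of the states $\ket T$ over all maximum independent sets $T$. These sets minimize $\Ham$ when $\gamma=1$ and $-1<h<0$. The encoding is the matrix $C_{uv}=\langle Z_uZ_v\rangle$ in this state.

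\textbf{Two-particle quantum walk (2-QW).}
Up to a factor that rescales time, the XY Hamiltonian acts on two particles as the adjacency matrix $\Ham_2$ of the following graph. Its nodes are the two-element subsets of $V$, and a step moves one particle along an edge to an unoccupied node. With localized initial states, the encoding is
\[
\rho_{uv}(t)=\bigl|\bra{\{u,v\}}e^{-it\Ham_2}\ket{\{u,v\}}\bigr|^2\quad(u\ne v),\qquad \rho_{uu}=0.
\]

\textbf{Two Ising layers.}
Take $\gamma=h=1$ and $R(\theta)=\exp(-i\theta\sum_vY_v)$. The encoding is $\langle Z_uZ_v\rangle$ in the state
\begin{equation}\label{eq:two}
R(\theta_2)\,e^{-it_2\Ham}R(\theta_1)\,e^{-it_1\Ham}R(\theta_0)\ket0^{\otimes N}.
\end{equation}

\section{Theory}
\label{sec:theory}

\subsection{Classical and quantum encodings on SRGs}

\begin{definition}
For $0<k<N-1$, the \emph{family} $\srg(N,k,\lambda,\mu)$ consists of the $k$-regular graphs on $N$ nodes in which two distinct nodes have $\lambda$ common neighbors if they are adjacent, and $\mu$ otherwise.
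\end{definition}

\begin{definition}
Let $K$ be a finite abelian group. The \emph{Latin square graph} $L(K)$ has as nodes the triples $(x_1,x_2,x_3)\in K^3$ with sum zero. Two distinct triples are adjacent if they agree in some coordinate.
\end{definition}

We write $\Z_m$ for the cyclic group of order $m$, and $\F_m$ for the field of order $m$ or its additive group.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] GD-WL with RRWP distinguishes no two SRGs of the same family, even when given the eigen-decompositions of the RRWP matrices and of the Laplacian.
\item[(b)] Fix $\phi,W,t,\gamma,h$ in \eqref{eq:one}. Then $\langle\hat n_v\rangle$ has the same value at every node of every graph in a family, so the expected total occupation is constant on the family. None of the three tests distinguishes two of these graphs using $\langle\hat n_u\hat n_v\rangle$ or the corresponding covariances.
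\item[(c)] Let $m\ge4$ be a power of two. Then $L(\F_m)$ and $L(\Z_m)$ both belong to $\srg(m^2,3(m-1),m,6)$, and each of the three tests distinguishes them using the ground-state encoding $C$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) contain Propositions~4.6 and~4.7 of \citet{thabet}. Parts (a) and (c) give their expressiveness claim: on infinitely many families of SRGs, a quantum encoding is strictly more expressive than the random-walk and Laplacian encodings.

\subsection{Ising and XY dynamics on SRGs}

Ground states are hard to prepare in general, and the simulations of \citet{thabet} concern time evolutions. The next proposition shows that those evolutions separate the same graphs. For distinct non-adjacent nodes $u,v$, let $q(u,v)$ be the number of edges inside $\Gamma(u)\cap\Gamma(v)$.

\begin{proposition}\label{pr:dyn}
Suppose that two SRGs of the same family have different multisets of values $q(u,v)$. Then sorted entries, and hence GD-WL, distinguish them using either
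\begin{enumerate}
\item[(i)] the 2-QW encoding, for every $t$ outside a discrete set; or
\item[(ii)] the two-layer Ising encoding, for almost every $(\theta_0,t_1,\theta_1,t_2,\theta_2)\in\mathbb R^5$.
\end{enumerate}
The hypothesis holds for every pair in Theorem~\ref{thm:main}(c).
\end{proposition}

In particular, Theorem~\ref{thm:main}(b) does not extend to two layers. The localized initial state matters in (i), since the uniform superposition of pairs fails on SRGs \citep{kasture}.

\section{Conclusion}

Random walks and one Ising layer record only whether two nodes of an SRG are equal, adjacent or neither. Ground-state correlations also record the independence number, and this is enough for a separation. Two walkers or two Ising layers record the number of edges in a common neighborhood.

These results concern exact expectations, and we claim no computational advantage. We do not reprove the numerical observation that every pair in the two simulated families is separated. The comparisons with the WL hierarchy on general graphs in Sec.~4.1 of \citet{thabet} are separate statements, which we neither use nor revisit.

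\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix a family. The \emph{type} of a pair of nodes says whether they are equal, adjacent or neither. Call an encoding \emph{flat} if $M_{uv}$ depends only on the type of $(u,v)$, with the same three values for every graph in the family. Concatenations and entrywise functions of flat encodings are flat.

\begin{lemma}\label{lem:flat}
Polynomials in flat matrices are flat. With flat encodings, none of the three tests distinguishes two graphs of the family.
\end{lemma}

\begin{proof}
The flat matrices are the linear combinations of $I,A,J$ with coefficients common to the family. They are closed under products because
\begin{equation}\label{eq:srg}
A^2=kI+\lambda A+\mu(J-I-A),\qquad AJ=JA=kJ,\qquad J^2=NJ.
\end{equation}
Let $M$ be real and flat, hence symmetric, and let $\Lambda$ be the finite set of all its eigenvalues over the family. For $\xi\in\Lambda$, take a polynomial $p$ equal to $1$ at $\xi$ and to $0$ on the rest of $\Lambda$. On every graph, $p(M)$ is the projector onto $\ker(M-\xi I)$. This projector is therefore flat, and its trace, the multiplicity of $\xi$, does not depend on the graph.

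Finally, every row of a flat encoding contains the three values $1$, $k$ and $N-1-k$ times. So the sorted entries agree and, by induction, each round of GD-WL gives the same color to all nodes of all graphs in the family.
\end{proof}

\subsection{Proof of part (a)}

The matrices $(D^{-1}A)^r=k^{-r}A^r$ and the Laplacian $kI-A$ are polynomials in $A$. Apply Lemma~\ref{lem:flat}. \qed

\subsection{Proof of part (b)}

Let $O$ be an observable on the qubits $u$ and $v$, where $u=v$ is allowed. Absorb $W$ into $O$, which still acts only on these qubits. Absorb the field into $\ket\phi$, by replacing it with $e^{-ith\hat n}\ket\phi$. The expectation becomes
\[
\bra\phi^{\otimes N}\,U_G^\dagger\,O\,U_G\,\ket\phi^{\otimes N},
\qquad U_G=\prod_{xy\in E}e^{-it\gamma\hat n_x\hat n_y}.
\]
The factors of $U_G$ commute with one another. A factor whose edge avoids $u$ and $v$ also commutes with $O$, so it cancels against its inverse. We may thus delete all such edges from $G$. Apart from isolated nodes, what remains is:
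\begin{itemize}
\item if $u=v$, a star with $k$ leaves;
\item if $u,v$ are adjacent, the edge $uv$, with $\lambda$ nodes joined to both and $k-1-\lambda$ leaves at each;
\item otherwise, the nodes $u,v$, with $\mu$ nodes joined to both and $k-\mu$ leaves at each.
\end{itemize}
Up to relabeling, this $N$-node graph with $u,v$ marked depends only on the parameters and the type of $(u,v)$. Relabeling qubits preserves $\ket\phi^{\otimes N}$, so the same is true of the expectation.

Hence $\langle\hat n_v\rangle$ is constant, and both $\langle\hat n_u\hat n_v\rangle$ and $\langle\hat n_u\hat n_v\rangle-\langle\hat n_u\rangle\langle\hat n_v\rangle$ are flat. Apply Lemma~\ref{lem:flat}. \qed

\subsection{Proof of part (c)}

\textbf{The parameters.}
Let $|K|=m$. Any two coordinates of a node determine the third, so $L(K)$ has $m^2$ nodes and degree $3(m-1)$. A common neighbor of distinct nodes $x,y$ agrees with $x$ in a unique coordinate $i$ and with $y$ in a unique coordinate $j$. If $x,y$ are non-adjacent, then $i\ne j$, and each of the six choices gives one node. If they are adjacent, say $x_1=y_1$, then either $i=j=1$, which gives $m-2$ nodes, or $\{i,j\}=\{2,3\}$, which gives two. Thus $\mu=6$ and $\lambda=m$.

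\textbf{The independence numbers.}
The triples of an independent set differ in every coordinate, so the independence number $\alpha$ is at most $m$. In $L(\F_m)$ it equals $m$: choose $\omega\notin\{0,1\}$ and take the triples $(x,\omega x,(1+\omega)x)$ for $x\in\F_m$. In $L(\Z_m)$ it is smaller. Otherwise each coordinate would run through all of $\Z_m$ on an independent set, and adding all coordinates of all its triples would give
\[
0\equiv 3\cdot\frac{m(m-1)}2\equiv\frac m2\pmod m .
\]

\textbf{The encoding.}
The ground state is an eigenvector of $\sum_vZ_v$ with eigenvalue $N-2\alpha$. Therefore
\[
\sum_{u,v}C_{uv}=\Bigl\langle\Bigl(\sum_vZ_v\Bigr)^2\Bigr\rangle=(N-2\alpha)^2 .
\]
Since $N-2\alpha\ge m^2-2m>0$, this sum differs between the two graphs. Each of the three tests determines the sum, so each distinguishes them. \qed

\section{Proof of Proposition~\ref{pr:dyn}}
\label{app:dyn}

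Each entry of either encoding is a real-analytic function of the times and angles. We show that, within a family, \emph{this function determines the type of $(u,v)$ and, for distinct non-adjacent nodes, the number $q(u,v)$}. The two graphs then have different multisets of functions.

This suffices. Two distinct analytic functions agree only on a null set, which is discrete when there is one variable. Outside finitely many such sets, distinct functions take distinct values, so the multisets of values also differ.

\subsection{A counting identity}

Let $u,v$ be distinct and non-adjacent. Call a number \emph{fixed} if it is the same for all such pairs in all graphs of the family. Let $e_u,e_v$ be coordinate vectors, and let $c$ be the indicator vector of $\Gamma(u)\cap\Gamma(v)$. Call a vector \emph{simple} if it is a combination, with fixed coefficients, of
\[
\one,\quad e_u,\quad e_v,\quad Ae_u,\quad Ae_v,\quad c .
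\]
Equivalently, it takes a fixed value on each of six sets: $\{u\}$, $\{v\}$, $\Gamma(u)\cap\Gamma(v)$, $\Gamma(u)\setminus\Gamma(v)$, $\Gamma(v)\setminus\Gamma(u)$, and the remaining nodes. These sets have fixed sizes, so inner products of simple vectors are fixed.

By \eqref{eq:srg}, $A$ maps each of the first five displayed vectors to a simple vector. Also $c^\top Ac=2q(u,v)$. Hence, if $f$ is simple with coefficient $\beta$ on $c$,
\begin{equation}\label{eq:q}
f^\top Af=\text{fixed}+2\beta^2q(u,v).
\end{equation}
This is a form of Sims's observation that $q$ controls the four-node counts around a pair in an SRG \citep[see][]{brouwer}.

\subsection{The two-particle walk}

Put $w_r=\bra{\{u,v\}}\Ham_2^{\,r}\ket{\{u,v\}}$ for $u\neq v$. Then $w_1=0$ and $w_2=2k-2A_{uv}$, so
\[
\rho_{uv}(t)=\Bigl|\sum_{r\ge0}\frac{(-it)^r}{r!}w_r\Bigr|^2=1-(2k-2A_{uv})t^2+O(t^4).
\]
Together with $\rho_{uu}=0$, this identifies the type. From now on, $u,v$ are distinct and non-adjacent.

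As in the study of symmetric squares by \citet{audenaert}, we compare with two free particles, whose steps are counted by $B=A\otimes I+I\otimes A$. The number $w_r$ counts the $r$-step walks of $B$ from $(u,v)$ to $(u,v)$ or $(v,u)$ in which the particles never collide. Define
\[
f_s(x)=(B^s)_{(x,x),(u,v)},\qquad (M_s)_{xy}=(B^s)_{(x,x),(y,y)}.
\]
We have $B^s=\sum_j\binom sjA^j\otimes A^{s-j}$, and the powers of $A$ are flat. So $f_s$ is simple, $M_s$ is flat, and the number of walks with collisions allowed is fixed. In particular,
\[
f_1=0,\qquad M_1=0,\qquad f_2=2c+\mu(e_u+e_v),\qquad M_2=2A+2kI .
\]
Inclusion--exclusion over the collision times gives
\[
w_r=\text{fixed}+2\sum_{\ell\ge1}(-1)^\ell\sum_{0<s_1<\dots<s_\ell<r}
f_{s_1}^\top M_{s_2-s_1}\cdots M_{s_\ell-s_{\ell-1}}f_{r-s_\ell},
\]
where the factor $2$ accounts for the two endpoints. The terms with $\ell=1$ are inner products of simple vectors, so they are fixed. Since $f_1$ and $M_1$ vanish, the only other term that can survive for $r\le6$ has $r=6$ and collision times $2,4$. Thus $w_0,\dots,w_5$ are fixed, and \eqref{eq:q} gives
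\[
w_6=\text{fixed}+2f_2^\top M_2f_2=\text{fixed}+32\,q(u,v).
\]
The coefficient of $t^6$ in $\rho_{uv}$ is a fixed number minus $2w_6/6!$, so it determines $q(u,v)$. This proves (i).

\subsection{Two Ising layers}

It is enough to recover the type and $q(u,v)$ from the restriction of the function to $\theta_1=\theta_2=\pi/4$ and $t_2=\pi$. Write $\theta=\theta_0$ and $t=t_1$. For $T\subseteq V$, let $X_T$ and $Z_T$ denote the products of the corresponding Pauli operators over $T$.

The map $O\mapsto U^\dagger OU$ sends $Z_x$ to $-X_x$ and $X_x$ to $Z_x$ when $U=R(\pi/4)$. It sends $X_x$ to $-X_xZ_{\Gamma(x)}$ when $U=e^{-i\pi\Ham}$. The three leftmost operators in \eqref{eq:two} therefore turn $Z_x$ into $(-1)^kZ_xX_{\Gamma(x)}$. With $S=\Gamma(u)\triangle\Gamma(v)$, we obtain
\[
\langle Z_uZ_v\rangle=(-1)^{A_{uv}}\bra\psi Z_uZ_vX_S\ket\psi,
\qquad
\ket\psi=\sum_{T\subseteq V}(\cos\theta)^{N-|T|}(\sin\theta)^{|T|}e^{-it\varepsilon(T)}\ket T,
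\]
where $\varepsilon(T)$ is $|T|$ plus the number of edges inside $T$.

At $t=0$, $\ket\psi$ is a real product state. The entry is then $1$ if $u=v$. It is $0$ if $u,v$ are adjacent, because $u\in S$ and $Z_uX_u$ is antisymmetric. Otherwise it is $\cos^2(2\theta)\sin^{|S|}(2\theta)$, which is not constant. This identifies the type.

Now let $u,v$ be distinct and non-adjacent, so that $u,v\notin S$ and $|S|=2(k-\mu)$. The operator $X_S$ maps $\ket T$ to $\ket{T\triangle S}$, and $|T|+|T\triangle S|\ge|S|$, with equality exactly when $T\subseteq S$. The coefficient of $\theta^{|S|}$ in the entry is therefore
\[
g(t)=\sum_{T\subseteq S}e^{it(\varepsilon(S\setminus T)-\varepsilon(T))}.
\]
Let $d_x$ be the degree of $x$ in the subgraph induced on $S$. The edges between $T$ and $S\setminus T$ cancel in the identity
\[
\varepsilon(S\setminus T)-\varepsilon(T)=\sum_{x\in S\setminus T}(1+d_x/2)-\sum_{x\in T}(1+d_x/2).
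\]
It follows that $g(t)=\prod_{x\in S}2\cos\bigl((1+d_x/2)t\bigr)$.

This product determines the multiset of the $d_x$: its first positive zero gives the largest one, and we divide by that factor and repeat. The indicator vector of $S$ is $\one_S=Ae_u+Ae_v-2c$, so \eqref{eq:q} gives
\[
\sum_{x\in S}d_x=\one_S^\top A\one_S=\text{fixed}+8\,q(u,v).
\]
Thus $g$ determines $q(u,v)$, which proves (ii).

\subsection{The Latin square graphs}

Translations are automorphisms of $L(K)$, so a non-adjacent pair can be taken to be $u=(0,0,0)$ and $v=(v_1,v_2,v_3)$ with every $v_i\ne0$. For each ordered pair $i\ne j$ there is one common neighbor, with $0$ in position $i$, $v_j$ in position $j$ and $-v_j$ in the remaining position.

If $\{i,j,l\}=\{1,2,3\}$, the $l$th coordinates of these six nodes are
\[
0,\quad 0,\quad v_l,\quad v_l,\quad -v_i,\quad -v_j .
\]
The coordinates of $v$ are nonzero and sum to zero, so $v_l\neq0$ and $-v_i,-v_j\notin\{0,v_l\}$. Coordinate $l$ thus accounts for two edges, and for a third exactly when $v_i=v_j$. Hence
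\[
q(u,v)=6+\#\{i<j: v_i=v_j\}.
\]
In $\F_m$, two equal coordinates would force the third to vanish, so $q$ is always $6$. In $\Z_m$, the node $v=(1,1,-2)$ gives $q\ge7$. The two multisets differ. \qed

\end{document}
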